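# Sample Complexity for Polynomial Dynamics without Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a polynomial system driven by Gaussian noise of known covariance can be identified from one trajectory. The boundary lies at factorial growth. For every dimension and degree there are an exponent $c>0$ and a single estimator that recovers every such system on the event $|x_t|=O((t!)^c)$. At growth $(t!)^{1+o(1)}$ no estimator is consistent, even for quadratic systems. It follows that a Koopman-invariant polynomial dictionary containing the state and its squared norm gives finite sample complexity, with no assumption of stability, recurrence or mixing. Without the squared norm this is false. Our upper bound is not explicit, and we show that under exponential growth alone the number of samples needed can be a tower of exponentials of any height.

## I. Introduction

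Polynomial models are among the most widely used descriptions of nonlinear dynamics. Their coefficients must often be learned from a single experiment, before anyone knows whether the system is stable. How long must that experiment be, and is any length enough?

Chen and Vaidya [1] approached this question through the Koopman operator. They bounded the error of extended dynamic mode decomposition (EDMD) [2] for a dictionary whose span is invariant. Their bound does not mention stability. It does assume residuals of bounded variance, and it involves moments of the empirical Gram matrix and its inverse that are left unestimated. Whether invariance itself makes a system learnable remained open.

Later guarantees for nonlinear systems rely on ergodicity [3], [4], on stability [5], [6], or on returns to a bounded set [7]. The closest to our setting are those of Musavi et al. [6], for analytic features along bounded trajectories, and of Liu and Li [7], for trajectories that do not diverge. With a constant among the features, the least squares criterion of Lai and Wei [8] requires subexponential growth. Linear systems have been treated in the marginally stable [9] and regular explosive [10], [11] cases, but least squares is inconsistent already for $x_{t+1}=2x_t+\xi_t$ in the plane [11], [12]. Known obstructions to passive learning of nonlinear systems use features that are not analytic [6], [13]. Noiseless analytic systems are studied in [14].

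In this work we determine the scale of growth at which polynomial systems stop being learnable.

- Below a fixed power of $t!$, one estimator learns all systems of given dimension and degree, uniformly over bounded coefficients (Theorem 12).
- An invariant dictionary that contains the state gives finite sample complexity if it also contains $|x|^2$ or is stable under differentiation (Corollary 13).
- No estimator is consistent for all planar quadratic systems, for quadratic systems of factorial growth, or for systems with a certain invariant dictionary of nine monomials (Theorem 15).
- Under exponential growth, the sample complexity can exceed a tower of any prescribed height (Theorem 16).

The main difficulty is that a wrong model can agree with the true one on everything that explodes. We show that two such models differ only on a linear subsystem along which the trajectory stays small. That subsystem depends on the whole future, so martingale arguments do not apply to it. We uncover it in stages that preserve the law of each state given its two neighbours, and this law separates the models.

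A future-dependent bounded component already appears in the linear analysis of [12]. Inference from two-sided conditional laws goes back to [15], [16], and our integration by parts is that of score matching [17]. We also use the stability of Gibbs measures under tail conditioning [18], Doob's consistency argument [19] and Wald's least favourable priors [20].

Section II fixes notation. Section III proves the positive results, Section IV gives the examples behind the negative ones, and Section V concludes.

## II. Preliminaries

Consider the system
$$x_{t+1}=f(x_t)+\xi_t,\qquad x_t\in\mathbb R^n,\tag{1}$$
where the $\xi_t$ are independent $N(0,I)$ vectors and $x_0$ is arbitrary but fixed. A known positive definite covariance reduces to this case by a linear change of coordinates.

Let $\mathcal P$ be the space of polynomial maps $f$ of degree at most $d\ge1$, and let $\|\cdot\|$ be the Euclidean norm of the coefficients. The law of $\mathbf x=(x_1,x_2,\dots)$ is $\mathbb P_f$. For any pair $(f,\mathbf x)$, we write $\xi_t$ for the residual $x_{t+1}-f(x_t)$.

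**Definition 1 (Koopman operator).** The Koopman operator of (1) is $[\mathbb U_fh](x)=\mathbb E\,h(f(x)+\xi)$, with $\xi\sim N(0,I)$.

A *dictionary* is a vector $\Psi=(\psi_1,\dots,\psi_N)$ of linearly independent polynomials. The next hypothesis is that of [1]. We impose it only where stated.

**Assumption 2.** There is a matrix $\mathbf K$ with $\mathbb U_f\psi_k=\sum_j\mathbf K_{jk}\psi_j$ for all $k$.

As in [1], the associated Perron–Frobenius matrix is $\mathbf P=\Lambda^{-1}\mathbf K^\top\Lambda$, where $\Lambda$ is the Gram matrix of $\Psi$ in a fixed inner product.

Let $\pi_L$ be the orthogonal projection onto a subspace $L\subset\mathbb R^n$, and put $f_L=\pi_Lf$. A function *lives on* $L$ if it depends on $x$ only through $\pi_Lx$.

**Definition 3 (Autonomous subspace).** A subspace $L$ is autonomous for $f$ if $f_L$ lives on $L$. Equivalently, $L$ is invariant under all the matrices $J(x)=Df(x)^\top$.

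The autonomous subspaces are thus the submodules of $\mathbb R^n$ over the algebra generated by the $J(x)$. They are stable under sums and intersections.

**Definition 4 (Size).** The size of a sequence of vectors $a=(a_t)$ is
$$\sigma(a)=\inf\Big\{s>0:\ \limsup_{T\to\infty}\tfrac1T\,\#\{t\le T:|a_t|>T^s\}\le s\Big\}.$$
Given a trajectory, $\sigma(h)$ is the size of $(h(x_t))$ and $\sigma(L)$ is the size of $(\pi_Lx_t)$.

Size is unchanged by a shift or by altering finitely many terms, and sequences that are $O(\log t)$ have size zero. If $|a_t|\le C(1+|b_t|)(1+|b'_t|)$, then $\sigma(a)\le\sigma(b)+\sigma(b')$. Hence $\sigma$ is monotone and subadditive on subspaces. Also $\sigma(h)\le d\,\sigma(L)$ when $h$ has degree at most $d$ and lives on $L$.

We use two published facts about Gaussian measures.

*Carbery–Wright* [21]. If $q\ne0$ is a polynomial of degree at most $m$ and $\xi\sim N(0,I)$, then
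$$\mathbb P\big(|q(\xi)|\le s\,(\mathbb E q(\xi)^2)^{1/2}\big)\le Cm\,s^{1/m}.$$

*Feldman–Hájek* [22]. Suppose a Gaussian sequence has mean in $\ell^2$, and its covariance is an invertible operator on $\ell^2$ that differs from $I$ by a Hilbert–Schmidt operator. Then its law is equivalent to that of an i.i.d. standard Gaussian sequence.

## III. Sample Complexity of Polynomial Dynamics and Koopman Operators

We first show that an infinite trajectory of moderate growth determines $f$, and then pass to finite samples. Fix
$$\beta=\frac1{16d},\quad\gamma_0=\frac{\beta}{2n(n+2)},\quad\gamma=\frac{\gamma_0}{(d+2)^n},\quad D=\binom{3n+2d}{2d},\quad c=\frac{\gamma^2}{16d^2D}.\tag{2}$$
The growth events are
$$\mathcal G_T(M)=\{|x_t|\le M(t!)^c\text{ for }1\le t\le T\},\qquad\mathcal G=\bigcup_M\mathcal G_\infty(M).$$

The first step says that a polynomial is rarely much smaller than its derivatives along the trajectory, even if it is chosen after seeing the data.

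Let $h$ be a polynomial of degree at most $2d$ in three states, and put $h_t=h(x_{t-2},x_{t-1},x_t)$. Let $[h]_t$ be the Euclidean norm, at this point, of the vector of all partial derivatives of $h$ in the last state, order zero included. Call $\mathbf x$ *exciting* if, for all large $T$ and simultaneously for all $\|h\|\le1$,
$$\#\{2\le t\le T:\ [h]_t>T^\gamma(|h_t|+1/T)\}\le\gamma T.\tag{3}$$

**Lemma 5.** For every $f\in\mathcal P$, $\mathbb P_f$-almost every trajectory in $\mathcal G$ is exciting.

*Proof.* Fix $h$. Given the trajectory up to time $t-1$, we have $h_t=q(\xi_{t-1})$ for a polynomial $q$ of degree at most $2d$. Equivalence of norms gives
$$[h]_t\le C(1+|\xi_{t-1}|)^{2d}(\mathbb Eq(\xi)^2)^{1/2},$$
where $C$ depends only on $n,d$.

Call $t$ bad if $[h]_t>\frac12T^\gamma|h_t|$. This cannot happen if $q=0$. Otherwise, the Gaussian tail bound and Carbery–Wright with $s=T^{-\gamma/2}$ bound its conditional probability by $CT^{-\gamma/(4d)}$. So more than $\gamma T$ times are bad with probability at most
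$$2^T\big(CT^{-\gamma/(4d)}\big)^{\gamma T}=\exp\Big(-\frac{\gamma^2}{4d}T\log T+O(T)\Big).$$

Take a net of the unit ball with mesh $T^{-3dcT}$ and at most $3^DT^{3dDcT}$ points. Since $3dDc<\gamma^2/(4d)$, Borel–Cantelli shows that almost surely, for large $T$, no net point has more than $\gamma T$ bad times.

On $\mathcal G$ we eventually have $\max_{t\le T}|x_t|\le T^{cT}$. If $h'$ is the net point nearest to $h$, then $[h-h']_t\le CT^{-dcT}\le1/T$. Whenever $t$ is not bad for $h'$,
$$[h]_t\le\tfrac12T^\gamma(|h_t|+1/T)+1/T\le T^\gamma(|h_t|+1/T).\qquad\blacksquare$$

For an exciting trajectory and a fixed polynomial $p$ of degree at most $d$ in one state, (3) gives
$$\sigma(\partial^\alpha p)\le\sigma(p)+\gamma\quad\text{for every multi-index }\alpha.\tag{4}$$
If $p\neq0$, one of its derivatives is a nonzero constant. Hence, for large $T$,
$$|p(x_t)|\ge T^{-2\gamma}\quad\text{for all but }\gamma T+1\text{ times }t\le T.\tag{5}$$

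Next we confine the difference of two plausible models to a small subsystem.

**Lemma 6.** Let $\mathbf x$ be exciting, and let $f,f'\in\mathcal P$ both have residuals $O(\log t)$. Then $g=f'-f$ lives on a subspace $L$ that is autonomous for $f$ and satisfies $\sigma(L)\le\gamma_0$.

*Proof.* Start with $L=\{0\}$. Suppose $L$ is not autonomous, or $g$ does not live on it. Then some polynomial $h$, either a component of $g$ or $u\cdot f$ with $u\in L$, does not live on $L$. In both cases $\sigma(h)\le\sigma(L)$, because $g(x_t)$ is a difference of residuals and $u\cdot f(x_t)=u\cdot x_{t+1}-u\cdot\xi_t$.

Among the partial derivatives of $h$ that do not live on $L$, let $p$ have maximal order. Then $\nabla p$ lives on $L$, so $\partial_zp$ is constant for each $z\perp L$. Therefore
$$p(x)=a\cdot x+p(\pi_Lx),\qquad 0\ne a\perp L.$$
By (4), $\sigma(\mathbb Ra)\le(d+1)\sigma(L)+\gamma$. Replace $L$ by $L+\mathbb Ra$, whose size is at most $(d+2)\sigma(L)+\gamma$. The process stops within $n$ steps, at size at most $(d+2)^n\gamma=\gamma_0$. $\blacksquare$

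There may be a continuum of autonomous subspaces, so a union bound over them is not available. We now isolate a part of each one that ranges over a finite set.

Let $W$ be autonomous. A *cover* of $W$ is a minimal autonomous subspace strictly containing it. Let $F(W)$ be the sum of $W$ and all its covers. Then $F(W)/W$ is a sum of simple modules, hence a direct sum of some of them.

For autonomous $W\subset L$, let $\operatorname{var}(L/W)$ be the smallest subspace on which the operator induced by $J(x)$ on $L/W$ lives, as a function of $x$. Isomorphic modules have the same $\operatorname{var}$. Moreover
$$\operatorname{var}(L/W)\subset L,\tag{6}$$
since $J(x)u=\nabla(u\cdot f)(x)$ lives on $L$ for $u\in L$. Put $U(W)=\operatorname{var}(F(W)/W)$.

**Lemma 7.** For fixed $f$, the subspace $U(W)\cap W$ takes finitely many values as $W$ ranges over the autonomous subspaces.

*Proof.* Write $F(W)/W=\bigoplus_jL_j/W$ with covers $L_j$, and let $U_j=\operatorname{var}(L_j/W)\subset L_j$. Then $U(W)=\sum_jU_j$, and directness gives $U(W)\cap W=\sum_j(U_j\cap W)$.

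By the Jordan–Hölder theorem, only finitely many simple modules occur as subquotients of $\mathbb R^n$, up to isomorphism. Fix one, $S$, and let $V=\operatorname{var}(S)$. It suffices to show that $V\cap W$ takes at most two values as $W$ ranges over the subspaces having a cover $L$ with $L/W\cong S$.

One possible value is $V$. Suppose $(W,L)$ and $(W',L')$ are two such pairs with $V\not\subset W$ and $V\not\subset W'$. Let $Z$ be the submodule generated by $V$. By (6), $Z\subset L\cap L'$. Thus $Q=Z\cap W$ and $Q'=Z\cap W'$ satisfy $Z/Q\cong S\cong Z/Q'$, and both are maximal in $Z$.

If $Q\ne Q'$, then $Q+Q'=Z$ and $Q/(Q\cap Q')\cong S$. Now (6) gives $V\subset Q\subset W$, a contradiction. Hence $Q=Q'$, and $V\cap W=V\cap Q=V\cap W'$. $\blacksquare$

We will also need the following fact. With $F=F(W)$,
$$\partial_vf_F\text{ lives on }W\quad\text{for every }v\perp U(W).\tag{7}$$
Indeed, for $u\in F$ and $z\perp W$, the number $u\cdot\partial_zf_F(x)=z\cdot J(x)u$ depends only on the class of $J(x)u$ in $F/W$. It therefore lives on $U(W)$, and so $\partial_z\partial_vf_F=0$.

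For $\theta>0$, let $W_f^\theta(\mathbf x)$ be the sum of all autonomous subspaces of size at most $\theta$. At most $n$ summands are needed, so $\sigma(W^\theta_f)\le n\theta$.

**Remark 8 (Measurability).** The set of triples $(f,\mathbf x,L)$ with $L$ autonomous and $\sigma(L)\le\theta$ is Borel. Let $\mathcal B$ be a Borel family of $k$-dimensional subspaces. Then $W^\theta_f\in\mathcal B$ exactly when some sum of $n$ such $L$ lies in $\mathcal B$ and no such sum has larger dimension. This is a difference of analytic sets, so $W_f^\theta(\mathbf x)$ is universally measurable in $(f,\mathbf x)$. The same argument covers the subspaces $W_i$ below. The maps $F$ and $U$ are semialgebraic in $(f,W)$. All events below are therefore universally measurable, jointly in $(f,\mathbf x)$.

For an autonomous $F$, call the process $y_t=\pi_Fx_t$ *Gibbs* if, for every $T$, the conditional density of $(y_1,\dots,y_T)$ given $(y_t)_{t>T}$ is proportional to
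$$\exp\Big(-\frac12\sum_{t=0}^T|y_{t+1}-f_F(y_t)|^2\Big).\tag{8}$$
For deterministic $F$ this holds under $\mathbb P_f$ by the Markov property. It also holds for the random subspace that we need.

**Lemma 9.** Let $W=W_f^\theta(\mathbf x)$ and $F=F(W)$. Under $\mathbb P_f$ and conditionally on $W$:

1. the process $(\pi_Fx_t)$ is Gibbs;
2. the vectors $\pi_{F^\perp}\xi_t$ are i.i.d. standard Gaussian in $F^\perp$ and independent of that process.

*Proof.* Call an autonomous subspace small if its size is at most $\theta$. Set $W_0=\{0\}$ and $F_i=F(W_i)$, and let $W_{i+1}$ be the sum of the small subspaces of $F_i$. Then $W_i\subset W_{i+1}\subset W$. If $L$ covers $W_i$, then $L+W_{i+1}$ equals or covers $W_{i+1}$. Hence $F_i\subset F_{i+1}$.

If $W_i\ne W$, choose a small $L\not\subset W_i$ of least dimension. Then $L/(L\cap W_i)$ is simple, so $L+W_i$ covers $W_i$ and $L\subset W_{i+1}$. Consequently $W_n=W$.

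We show by induction that properties 1 and 2 hold for $F_i$, conditionally on $(W_0,\dots,W_i)$. For $i=0$ the subspace is deterministic. Assume the claim for $i$, and write $y_t=\pi_{F_i}x_t$.

Given $W_i$, the subspace $W_{i+1}$ is a function of $(y_t)_{t>T}$ for every $T$, because size ignores finitely many terms. Conditioning on it therefore changes neither (8) nor property 2. After this conditioning, $F_{i+1}$ is fixed.

Let $z_t$ and $\zeta_t$ be the components of $x_t$ and $\xi_t$ in $F_{i+1}\cap F_i^\perp$. By autonomy, $z_{t+1}=h(y_t,z_t)+\zeta_t$, where $h$ is the corresponding component of $f$. By property 2, $\zeta$ is standard Gaussian and independent of $y$. Given $(y_t)_{t>T}$, the density of $(y_1,\dots,y_T,z_1,\dots,z_{T+1})$ is thus proportional to (8), written for $F_{i+1}$.

Condition further on $z_{T+1}$ and on the independent variables $(\zeta_t)_{t>T}$. This is the same as conditioning on $(y_t,z_t)_{t>T}$, and proves property 1 for $F_{i+1}$. The noise in $F_{i+1}^\perp$ is independent of $(y,\zeta)$, which proves property 2.

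For $i=n$, the conditional laws obtained depend on $(W_0,\dots,W_n)$ only through $W$. $\blacksquare$

We turn these properties into three estimating equations. Fix a smooth $\chi:\mathbb R^n\to[0,1]$ that equals $1$ for $|x|\le1$ and $0$ for $|x|\ge2$, and set $\chi_T(x)=\chi(x/T^\beta)$. Given $(f,\mathbf x)$ and $\theta$, write
$$W=W^\theta_f,\quad F=F(W),\quad U=U(W),\quad w_t=\pi_Wx_t,\quad u_t=\pi_{U\cap W}x_t.$$
For $v\in F\cap U^\perp$ and a polynomial $p$, define
$$s_t=-v\cdot\xi_{t-1}+\partial_vf_F(x_t)\cdot\xi_t,\qquad\varphi_t=\chi_T(w_{t-1})\chi_T(w_t)\,p(w_{t-1},w_t,\pi_F\xi_t).$$
We regard $\varphi_t$ as a function of $(x_{t-1},x_t,x_{t+1})$, with the subspaces held fixed, and let $\partial_v\varphi_t$ be its derivative in $x_t$. Consider the sums
$$\sum_{t=1}^T(\varphi_ts_t+\partial_v\varphi_t),\tag{9}$$
$$\sum_{t=1}^T\chi_T(u_t)p(u_t)\,\xi_t,\tag{10}$$
$$\sum_{t=1}^T\chi_T(w_t)p(w_t)\,\pi_{F^\perp}\xi_t.\tag{11}$$
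Call $\mathbf x$ *typical for $f$* if $\xi_t=O(\log t)$ and these sums are $O(T^{3/4})$ along powers of two. The bound is required for each $\theta\in\{\gamma_0,2\gamma_0,\dots,(n+2)\gamma_0\}$, each such $v$, and each $p$ of degree at most $2d$ in the indicated variables.

**Lemma 10.** $\mathbb P_f$-almost every trajectory is typical for $f$.

*Proof.* The bound on $\xi_t$ is standard. By linearity it suffices to treat monomials $p$, and vectors $v$ that are projections of coordinate vectors onto $F\cap U^\perp$.

By (7) and the cutoffs, every summand is bounded by $CT^{3d\beta}(1+|\xi_{t-1}|+|\xi_t|)^{2d+1}$, with $C$ deterministic. Its second moment is therefore $O(T^{3/8})$.

Put $y_t=\pi_Fx_t$. By Lemma 9, $s_t$ is the derivative in direction $v$ of the log-density of $y_t$, given $W$ and $(y_r)_{r\ne t}$. This density has Gaussian tails, and $\varphi_t$ and its derivative grow polynomially. Integration by parts shows that the $t$-th summand of (9) has conditional mean zero. That summand depends only on $W,y_{t-1},y_t,y_{t+1}$. Hence summands at distance at least two are orthogonal.

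The summands of (11) are orthogonal by property 2 of Lemma 9. For (10), Lemma 7 lets us replace $U\cap W$ by each of finitely many deterministic subspaces, and the summands are then martingale differences.

Each of these sums has second moment $O(T^{11/8})$, so it exceeds $T^{3/4}$ with probability $O(T^{-1/8})$. This is summable along powers of two. $\blacksquare$

**Proposition 11.** An exciting trajectory is typical for at most one $f\in\mathcal P$.

*Proof.* Suppose it is typical for $f$ and for $f'=f+g$. Primes will mark quantities computed from $f'$, so that $\xi_t'=\xi_t-g(x_t)$.

Take $L$ from Lemma 6. The range of $Dg(x)^\top$ lies in $L$. So a subspace containing $L$ is autonomous for $f$ exactly when it is autonomous for $f'$. Adding $L$ to a subspace raises its size by at most $\gamma_0$, and therefore
$$L\subset W_f^{\gamma_0}\subset W_{f'}^{2\gamma_0}\subset W_f^{3\gamma_0}\subset\cdots.$$
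Among the first $n+2$ subspaces after $L$, two consecutive ones coincide. Call their common value $W$. The matrices $J(x)$ and $J'(x)$ induce the same operator on $\mathbb R^n/W$, so $F$ and $U$ are also common to both models.

Since $\sigma(W)\le\beta/2$, we have $\chi_T(w_t)=\chi_T(u_t)=1$ for all but $(\beta+o(1))T$ times $t\le T$.

*Step 1: $g_F$ lives on $U\cap W$.* Fix $v\in F\cap U^\perp$. By (7),
$$\Delta_t:=s'_t-s_t=v\cdot g(w_{t-1})-\partial_vf'_F(w_t)\cdot g(w_t)+\partial_vg_F(w_t)\cdot\pi_F\xi_t.$$
This is a polynomial of degree at most $2d$ in $(w_{t-1},w_t,\pi_F\xi_t)$, and also in $(w_{t-1},w_t,\pi_F\xi'_t)$. The same function $\varphi_t=\chi_T(w_{t-1})\chi_T(w_t)\Delta_t$ is thus admissible in (9) for both models. Subtracting the two sums gives, along powers of two,
$$\sum_{t=1}^T\chi_T(w_{t-1})\chi_T(w_t)\Delta_t^2=O(T^{3/4}).\tag{12}$$

As a polynomial in $(x_{t-1},x_t,x_{t+1})$, $\Delta_t$ has degree at most $2d$, and its gradient in $x_{t+1}$ is $\partial_vg_F(x_t)$. Suppose $\partial_vg_F\ne0$. Then (5) and (3) give $|\Delta_t|\ge T^{-4\gamma}$ for all but $2\gamma T+O(1)$ times. The sum in (12) is then at least $\frac12T^{1-8\gamma}$ for large $T$, which is impossible because $8\gamma<1/4$.

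Hence $g_F$ is constant along $F\cap U^\perp$. It is also constant along $W^\perp\supset F^\perp$. Since $U\subset F$, it is constant along $U^\perp+W^\perp=(U\cap W)^\perp$.

*Step 2: $g_F=0$.* By Step 1, each component of $g_F$ may serve as $p$ in (10). Subtract the sums for the two models and add the matching components to get
$$\sum_{t=1}^T\chi_T(u_t)|g_F(x_t)|^2=O(T^{3/4}).$$
By (5), $g_F=0$.

*Step 3: $g_{F^\perp}=0$.* This map lives on $W$. Repeat Step 2 with (11) in place of (10). $\blacksquare$

We now construct the estimator. Let $\Theta=\{f\in\mathcal P:\|f\|\le M\}$. For a $\Theta$-valued estimator $\hat f$ based on $x_1,\dots,x_T$, and a prior $\mu$ on $\Theta$, put
$$R_T(f,\hat f)=\mathbb E_f\big[\|\hat f-f\|^2\,\mathbf 1_{\mathcal G_T(M)}\big],\qquad r_T(\mu)=\inf_{\hat f}\int R_T(f,\hat f)\,d\mu(f).$$
The event $\mathcal G_T(M)$ is determined by the data, so the infimum is attained by the posterior mean $m_{T,\mu}$.

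By Scheffé's lemma, $R_T$ is continuous in $f$. Hence $r_T$ is upper semicontinuous on the weakly compact set of priors, and it has a maximizer $\mu_T$. Our estimator is
$$\hat f_{T,M}=m_{T,\mu_T}.\tag{13}$$

**Theorem 12.** Let $c=c(n,d)>0$ be given by (2).

(a) For all $M,\epsilon,\delta>0$ there is a finite $T_0$ such that, for every $T\ge T_0$,
$$\sup_{f\in\mathcal P,\ \|f\|\le M}\ \mathbb P_f\Big(\|\hat f_{T,M}-f\|>\epsilon\ \text{ and }\ |x_t|\le M(t!)^c\text{ for }1\le t\le T\Big)\le\delta.$$

(b) There is one sequence of estimators, depending only on $n,d,x_0$, that for every $f\in\mathcal P$ converges to $f$ almost surely on the event $\{|x_t|=O((t!)^c)\}$.

*Proof.* Fix a prior $\mu$. By Lemmas 5 and 10, Remark 8 and Proposition 11, the posterior given the whole trajectory is the point mass at the true $f$, almost surely on $\mathcal G$. Martingale convergence and bounded convergence give $r_T(\mu)\to0$.

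The functions $r_T$ decrease in $T$ and are upper semicontinuous on a compact set. Dini's theorem therefore gives $r_T(\mu_T)\to0$.

For $f\in\Theta$ and $0<s<1$, let $\nu_s=(1-s)\mu_T+s\delta_f$. Then
$$r_T(\mu_T)\ge r_T(\nu_s)\ge(1-s)\,r_T(\mu_T)+s\,R_T(f,m_{T,\nu_s}),$$
so $R_T(f,m_{T,\nu_s})\le r_T(\mu_T)$. All likelihoods are positive, so $m_{T,\nu_s}\to\hat f_{T,M}$ pointwise as $s\to0$. Thus $\sup_{f\in\Theta}R_T(f,\hat f_{T,M})\le r_T(\mu_T)$, and Markov's inequality proves (a).

For (b), choose increasing times $T_k$ at which (a) holds with $(M,\epsilon,\delta)=(k,1/k,2^{-k})$. Use $\hat f_{T_k,k}$ for $T_k\le T<T_{k+1}$ and apply Borel–Cantelli. $\blacksquare$

The growth condition in (a) can be checked on the data. For suitable invariant dictionaries it holds automatically.

**Corollary 13.** Suppose the span $\mathcal V$ of $\Psi$ contains the coordinate functions, and that either

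(i) $|x|^2\in\mathcal V$, or

(ii) $\mathcal V$ is stable under partial differentiation.

For all $M,\epsilon,\delta>0$ there are a finite $T$ and an estimator $\hat{\mathbf K}$, based on one trajectory of length $T$, such that
$$\mathbb P_f\big(\|\hat{\mathbf K}-\mathbf K\|_F\le\epsilon\big)\ge1-\delta$$
for every system (1) satisfying Assumption 2 with Frobenius norm $\|\mathbf K\|_F\le M$. The same holds for the estimation of $f$ and of $\mathbf P$.

*Proof.* Let $d$ be the largest degree in $\Psi$. Constants below depend only on $\Psi,M,x_0$. The components of $f$ are the Koopman images of the coordinates, so $f\in\mathcal P$ and $\|f\|\le C$.

We claim that $\mathbb E|x_t|^2\le C^t$ for $t\ge1$. In case (i) this follows from $\mathbb E\Psi(x_t)=(\mathbf K^\top)^t\Psi(x_0)$.

In case (ii), Taylor's formula shows that $\mathcal V$ is translation invariant and that $|\Psi(x+\xi)|\le C(1+|\xi|)^d|\Psi(x)|$. The map $h\mapsto\mathbb Eh(\cdot+\xi)$ is the identity plus a degree-lowering map, so it is a bijection of $\mathcal V$. Assumption 2 then gives $|\Psi(f(x))|\le C|\Psi(x)|$. Iterating these two bounds proves the claim.

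The probability of leaving $\mathcal G_\infty(M')$ is thus at most $M'^{-2}\sum_tC^t(t!)^{-2c}$, which is below $\delta/2$ for large $M'$. Theorem 12(a) gives the statement for $f$.

The coefficients of $\mathbb U_f\psi_k$ are polynomials in those of $f$. Composing with a fixed linear projection onto $\mathcal V$, we obtain a polynomial map $\kappa$ on $\mathcal P$ with $\kappa(f)=\mathbf K$ under Assumption 2. It is Lipschitz on bounded sets. Take $\hat{\mathbf K}=\kappa(\hat f)$ and $\hat{\mathbf P}=\Lambda^{-1}\hat{\mathbf K}^\top\Lambda$. $\blacksquare$

Case (ii) contains the dictionary of Example 1 in [1], now with no stability restriction on its parameters.

## IV. Examples

We give four examples that mark the limits of Section III. The first three share one construction.

The state is $(z,y)$. The component $z$ is a known autonomous system of the form (1), and $y$ is scalar with noise $\eta_t$. Let $m_t,p_t,q_t$ be the values at $z_t$ of three fixed polynomials. Compare the families
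$$\begin{aligned}A_a:\quad y_{t+1}&=m_ty_t+a\,q_t+\eta_t,\\B_b:\quad y_{t+1}&=(m_t+1)y_t-b\,p_t+\eta_t.\end{aligned}\tag{14}$$

**Lemma 14.** Suppose that almost surely $\liminf|m_t|/t>0$, the sequences $p,q$ are unbounded, and
$$\alpha_t:=p_{t+1}-m_tp_t=O(\log t),\qquad\alpha'_t:=q_{t+1}-(m_t+1)q_t=O(\log t).$$
Then the law of the infinite trajectory under $A_a$ with $a\sim N(0,1)$ is equivalent to its law under $B_b$ with $b\sim N(0,1)$.

*Proof.* Condition on the path of $z$, whose law is the same in all these models. Choose $t_0\ge1$ with $|m_t|\ge10$ for $t\ge t_0$. On sequences indexed by $t\ge t_0$, define
$$(\Gamma e)_t=-\sum_{r\ge t}\frac{e_r}{m_t\cdots m_r}.$$
If $e_t=O(\log t)$, then $\Gamma e$ is the unique bounded solution of $u_{t+1}=m_tu_t+e_t$. It is $O(t^{-1}\log t)$ and so lies in $\ell^2$. As an operator on $\ell^2$, $\Gamma$ has norm at most $1/9$. It is Hilbert–Schmidt because $\sum_{t\ge t_0} m_t^{-2}<\infty$.

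Define $\Gamma'$ in the same way with $m_t+1$, and put
$$Y(a,b,\eta)=aq+bp+\Gamma(\eta-a\alpha'-b\alpha),\qquad Y'(a,b,\eta)=aq+bp+\Gamma'(\eta-a\alpha'-b\alpha).$$
Substitution shows that $Y$ solves recursion $A_a$ for every $b$, and that $Y'$ solves $B_b$ for every $a$.

The value $Y_{t_0}$ is affine in $b$ with slope $(p-\Gamma\alpha)_{t_0}$. This slope is nonzero, since $p-\Gamma\alpha$ is an unbounded solution of $u_{t+1}=m_tu_t$.

Under the first mixture, $(a,y_1,\dots,y_{t_0})$ has a positive density and is independent of $(\eta_t)_{t\ge t_0}$. Change variables from $y_{t_0}$ to $b$. The law of $y$ is then equivalent to the product of Lebesgue measure on $(y_1,\dots,y_{t_0-1})$ and the law of $Y(a,b,\eta)$, with $a,b,\eta_t$ independent standard Gaussians. The same holds for the second mixture with $Y'$, after exchanging the roles of $a$ and $b$.

Uniqueness of bounded solutions gives $\Gamma e=\Gamma'(e-\Gamma e)$. Hence
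$$Y(a,b,\eta)=Y'\big(a,\ b,\ (I-\Gamma)\eta+\Gamma(a\alpha'+b\alpha)\big).$$
For fixed $a,b$, the last argument has a law equivalent to that of $\eta$, by Feldman–Hájek. So $Y$ and $Y'$ have equivalent laws. $\blacksquare$

**Example 1 (Planar quadratic systems).** Let $z_{t+1}=z_t^2+\zeta_t$ be scalar, with $m=p=z$ and $q=z-1$. Then $\alpha=\alpha'=\zeta$.

From any state, the next one is at least $4$ with probability at least $\mathbb P(\zeta_0\ge4)$. If $z_t\ge4$, the event $\{|\zeta_{t+j}|\le2^j\text{ for all }j\ge0\}$ has a fixed positive probability and forces $z_{t+j}\ge2^{j+2}$. Lévy's zero–one law gives $\liminf2^{-t}z_t>0$ almost surely, so Lemma 14 applies.

**Example 2 (Factorial growth).** Let $z=(m,p,q)$ evolve under the map
$$(m,p,q)\mapsto\big(m+1,\ mp,\ (m+1)q\big)$$
plus noise. Then $m_t/t\to1$, and $\alpha,\alpha'$ are noise coordinates.

Given the path of $m$, the variable $p_{t_0}$ has a density and is independent of $(\Gamma\alpha)_{t_0}$. So $p-\Gamma\alpha$ is almost surely a nonzero solution of $u_{t+1}=m_tu_t$, and $p$ is unbounded. The same holds for $q$, and Lemma 14 applies.

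The full systems are quadratic on $\mathbb R^4$. Each step multiplies $|(p,q,y)|$ by at most $|m_t|+C$ and adds $O(\log t)$. Thus $|x_t|\le(t!)^{1+o(1)}$ almost surely.

**Example 3 (An invariant dictionary).** Let $z=(r,s,p,q)$ evolve under
$$(r,s,p,q)\mapsto\big(0,\ 2s,\ rsp,\ (rs+1)q\big)$$
plus noise, and put $m=rs$. Almost surely $2^{-t}s_t$ has a nonzero limit and $|r_t|\ge t^{-2}$ eventually, so $|m_t|/t\to\infty$. The other hypotheses of Lemma 14 follow as in Example 2.

The next value of $r$ is centred and independent of the other next coordinates. The Koopman operator therefore annihilates $rsp$, $rsq$ and $rsy$. Every system in (14) thus satisfies Assumption 2 with
$$\Psi=(1,\ r,\ s,\ p,\ q,\ y,\ rsp,\ rsq,\ rsy).\tag{15}$$

**Theorem 15.** For each class below and any initial state, no sequence of estimators converges in probability to $f$ for every member of the class.

(a) Quadratic systems on $\mathbb R^2$.

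(b) Quadratic systems on $\mathbb R^4$ with $|x_t|\le(t!)^{1+o(1)}$ almost surely.

(c) Systems on $\mathbb R^5$ satisfying Assumption 2 with the dictionary (15). Here $\mathbf K$ cannot be estimated consistently either.

*Proof.* In Examples 1–3, the coefficient of the monomial $y$ in the last equation is $0$ under $A_a$ and $1$ under $B_b$. In Example 3 it is also an entry of $\mathbf K$. By dominated convergence, a consistent estimator of it would tend in probability to $0$ under the first mixture and to $1$ under the second. Equivalent measures have the same limits in probability, so this contradicts Lemma 14. $\blacksquare$

Thus Theorem 12 fails in general for exponents above $1$, and Corollary 13 fails if both (i) and (ii) are dropped. The last example shows how large $T_0$ can be.

**Example 4 (A chain of switches).** Fix $k\ge1$, put $\ell=3k+7$, and let $\epsilon$ be small. For $1\le j\le k$ define
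$$\tau_1=\lceil\epsilon^{-3/2}\rceil,\qquad\tau_{j+1}=\lfloor e^{\tau_j/(6\ell)}\rfloor,\qquad H_j=\tau_{j+1}^{\ell}.$$
For the state $(z_1,\dots,z_k,y)$, put $s_j=1-z_j/H_j$ and $m_j=\prod_{i>j}s_i^2$. With $+$ marking the next time step, the system is
$$z_j^+=z_j+m_js_jz_j+\xi_j,\qquad y^+=\lambda\prod_{j=1}^ks_j+\xi_{k+1},\qquad\lambda\in\{0,3\epsilon\}.\tag{16}$$
It has degree $2k$, and its coefficient norm is bounded in terms of $k$. The factor $s_j$ will hide $\lambda$ during $[\tau_j,\tau_{j+1}]$. Write $\exp_k$ for the $k$-fold iterated exponential.

**Theorem 16.** Let $n=k+1$ and $d=2k$. There are $x_0$ and $M$, depending only on $k$, such that for all small $\epsilon$, all $T\le\exp_k(1/\epsilon)$ and every estimator $\hat f$ based on $T$ steps,
$$\sup_{\|f\|\le M}\ \mathbb P_f\big(\|\hat f-f\|>\epsilon\ \text{ and }\ |x_t|\le M2^t\text{ for all }t\le T\big)\ge\tfrac13.$$

*Proof.* Choose $B=B(k)\ge1$ so that, with probability at least $0.99$, every noise coordinate at every time $t$ is at most $B(t+1)$ in absolute value. We work on this event. Start (16) at $z_j=100B$, $y=0$, and note that
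$$s_j^+=s_j\big(1-m_j(1-s_j)\big)-\xi_j/H_j.\tag{17}$$

We first prove, by downward induction on $j$, that
$$|s_j|\le1\ \text{ for }t\le\tau_{j+1},\qquad|s_j|\le\tau_{j+1}^{3-\ell}\ \text{ for }\tau_j\le t\le\tau_{j+1}.\tag{18}$$
Assume (18) for all $i>j$. Then $0\le m_j\le1$ up to time $\tau_{j+1}$. By (16), $|z_i|\le C2^t$ for $i>j$ and $t\le\tau_{i+1}$. Since $2^{\tau_j}/H_i\to0$ as $\epsilon\to0$, we have $m_j\ge0.9$ up to time $\tau_j$.

While $s_j>1/2$ and $t\le\tau_j$, we have $z_j^+\ge1.45z_j-B(t+1)$, and hence $z_j\ge100B(1.4)^t$. So $s_j$ drops to $1/2$ or below within $3\log H_j\le\tau_j/2$ steps. By (17) it lands in $[-1/2,1/2]$.

On that interval, (17) gives $|s_j^+|\le0.55|s_j|+B(t+1)/H_j$ until time $\tau_j$. Thus $|s_j|\le C\tau_j/H_j$ at time $\tau_j$. From then until $\tau_{j+1}$, (17) gives $|s_j^+|\le|s_j|+B(t+1)/H_j$. Hence $|s_j|\le C\tau_{j+1}^2/H_j$, which proves (18).

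Next we show that $|s_i|\le t^3$ for $\tau_{i+1}\le t\le\tau_{k+1}$, by induction on $t$ for all $i$ at once. It holds at $t=\tau_{i+1}$ by (18). If $\tau_j\le t<\tau_{j+1}$ and $i<j$, then
$$m_i\,|s_i(1-s_i)|\le2t^{6k+6}\tau_{j+1}^{6-2\ell}\le1.$$
So $|s_i^+|\le t^3+1+B(t+1)\le(t+1)^3$.

It follows that $|\prod_is_i|$ is at most $1$ before $\tau_1$, and at most $\tau_{j+1}^{-4}$ on $[\tau_j,\tau_{j+1}]$. Therefore
$$\sum_{t<\tau_{k+1}}\ \prod_{i}s_i^2\le\tau_1+k.\tag{19}$$
Moreover $|z_i|\le C2^t$ until $\tau_{i+1}$, and $|z_i|\le2t^{\ell+3}$ from then until $\tau_{k+1}$, while $|y|\le Ct^2$. So $|x_t|\le M2^t$ up to time $\tau_{k+1}$, with $M$ depending only on $k$. By induction $\tau_{j+1}\ge12\ell\exp_j(1/\epsilon)$ for small $\epsilon$, so $T\le\tau_{k+1}$.

The path of $z$ has the same law for both values of $\lambda$. Given that path, the observations of $y$ are Gaussian with identity covariance. By (19), their two mean vectors are at distance at most $3\epsilon\sqrt{\tau_1+k}$, which tends to zero with $\epsilon$. The two laws of the data are thus within $0.01+o(1)$ in total variation.

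The two maps are at distance at least $3\epsilon$. Under one of them the error exceeds $\epsilon$ with probability at least $0.49$. Removing the noise event of probability $0.01$ completes the proof. $\blacksquare$

## V. Conclusion

Polynomial systems with Gaussian noise of known covariance can be learned from one trajectory at every exponential rate of growth, and up to a power of $t!$. At growth $(t!)^{1+o(1)}$ this becomes impossible. Koopman invariance gives finite sample complexity when the dictionary contains the state and its squared norm, while invariance alone does not.

The critical power of $t!$ is not determined here. For $n\ge4$ and $d\ge2$ it lies between $c(n,d)$ and $1$. We have not given an explicit bound on $T_0$ or an efficient way to compute (13). Theorem 16 rules out a tower of fixed height as a bound for all dimensions and degrees. It does not rule out polynomial sample complexity under the hypotheses of Corollary 13.
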